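# Selecting Ace Architectures from a Ranking Score: The Minimax Value of NDCG and Kendall's Tau

Claude

*Autonomous unpublished manuscript*

## Abstract

In Neural Architecture Search (NAS), a performance ranker is summarized by a score and then used to choose $k$ of $n$ architectures for training. We ask what the score guarantees when this choice is made optimally. For Normalized Discounted Cumulative Gain (NDCG), Kendall's tau and Spearman's rho, we determine the minimax expected rank of the best chosen architecture, including its leading constant, as $k\to\infty$ with $k=o(n)$. Each metric has a sharp horizon: past a critical budget, its score certifies no first-order advantage over random search. For Kendall's tau the horizon is $4/(1-\tau)$, and for $(1-\tau)k\le\pi/2$ the minimax rank is asymptotic to $n\sqrt{\pi(1-\tau)/(8k)}$. After correction for chance, NDCG with gains linear in rank gives exactly the same guarantee. It is at least as strong for convex gains and at most as strong for concave gains.

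## 1 Introduction

NAS relies on performance rankers because only a few architectures can be fully trained. Rankers are usually compared by Kendall's tau (KdT) or Spearman's rho (White et al., 2021). Zhang et al. (2021) argue that NDCG is a better metric, and their algorithm AceNAS optimizes it. They also bound the best relevance among the first $k$ entries of any list with NDCG at least $\nu$. That bound requires $k>(n+1)-(n+1)^\nu$, which for fixed $\nu<1$ is almost the whole space.

The obstacle is the rule of training the first $k$ entries. Take a perfect list and swap the $k$ worst architectures into those positions. For fixed $k$ and large $n$, none of the three metrics notices the change, even after correction for chance. Every deterministic choice of positions fails in the same way. A randomized choice is harder to defeat, because many good architectures must then be misplaced. This suggests a question: *what does a ranking score guarantee if the list is used in the best possible way?*

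There are two difficulties. First, a bad ranker need not scatter the good architectures uniformly, and may choose a different depth for each of them. Second, the metrics charge for errors in different ways, so they must be put on a common scale.

We reduce each metric to one function, the cost of moving an excellent architecture to a given depth. We then solve the selection problem for every such function. Our contributions are as follows.

- We give the asymptotic minimax value as an explicit variational formula, with matching selection rules and worst-case rankers.
- We find the budget at which a score ceases to beat random search, and solve the KdT case in closed form.
- We show that the comparison between NDCG and KdT turns on the curvature of the gains. For evenly spread accuracies, the gains of AceNAS raise the horizon constant from 4 to about 48.

## 2 Related works

**Assessment metrics for performance rankers.** The closest earlier result is the bound of Zhang et al. (2021) quoted above. Viola (2026) studies what an evaluator's agreement statistics guarantee about decision regret, and audits zero-cost NAS proxies. Pu et al. (2026) transfer regret between ranking metrics. Wang et al. (2013) show that NDCG (Järvelin and Kekäläinen, 2002) tends to 1 for every ranker on long lists, which is why we correct for chance. We know of no earlier determination of the minimax value over selection rules at a given budget.

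**Selection with imperfect advice.** Bai and Coester (2023) use predicted positions to speed up sorting. Oettershagen (2026) identifies the top items using a weak oracle with confidence intervals and an exact, expensive oracle. In our problem the only promise is one global score. The baseline is random search (Li and Talwalkar, 2019).

**Techniques.** Comparing inversions with displacements goes back to Diaconis and Graham (1977). Our lower bound combines Yao's principle (1977) with the equal-marginal-return condition of search theory (Koopman, 1957). The path functional below has the form found by Deuschel and Zeitouni (1995) for increasing subsequences. Its dual resembles the dual of entropy transport (Liero et al., 2018). All facts that we need are proved in the appendix.

## 3 The value of a ranking score

### 3.1 Problem formulation

Label the architectures $1,\dots,n$ by true rank, with 1 the best. A ranker outputs a permutation $\sigma$, where $\sigma(i)$ is the true rank at position $i$. Write $p_j=\sigma^{-1}(j)$.

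For a metric $M$ with perfect score 1, define the **deficit**

$$D(\sigma)=\frac{1-M(\sigma)}{1-\mathbb E\,M(\sigma_{\rm unif})},$$

where $\sigma_{\rm unif}$ is uniformly random. For KdT the deficit is $1-\tau$.

**Definition 3.1.** A selection rule is a random nonempty set $A$ of at most $k$ positions, chosen before any training. Its law may depend on the metric and on $n,k,\varepsilon$, but not on $\sigma$. The minimax rank is

$$\mathcal R(n,k,\varepsilon)=\inf_A\ \max_{\sigma:\,D(\sigma)\le\varepsilon}\ \mathbb E\min_{i\in A}\sigma(i).$$

Random search achieves $(n+1)/(k+1)\sim n/k$. In all statements about $\mathcal R$, we let $k\to\infty$ and $k/n\to0$, with $\varepsilon=B/k$ for a fixed $B>0$.

### 3.2 Displacement cost

**Definition 3.2.** Let $c$ be continuous and strictly increasing on $[0,1]$, with $c(0)=0$. A metric has *displacement cost* $c$ if two conditions hold for every sequence $1\le m=o(n)$. First, uniformly in $\sigma$,

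$$nD(\sigma)\ge\sum_{j\le m}c(p_j/n)-o(m).\tag{1}$$

Second, uniformly over lists that keep $m+1,\dots,n$ in their correct relative order,

$$nD(\sigma)\le\sum_{j\le m}c(p_j/n)+o(m).\tag{2}$$

For NDCG we use the standard logarithmic discount. The gain $2^{r_j}-1$ of architecture $j$ is $g(j/n)$, for a continuous nonincreasing *gain profile* $g\ge0$. Put $\Delta(y)=g(0)-g(y)$. We assume that $0<\Delta(y)\le Cy^\beta$ on $(0,1]$ for some $C$ and some $\beta\in(0,1]$.

**Lemma 3.3.** KdT has displacement cost $4x$, and Spearman's rho has displacement cost $6x^2$. NDCG has displacement cost

$$c(x)=\frac1Z\int_0^x\frac{\Delta(y)}y\,dy,\qquad Z=\int_0^1y\ln(1/y)\,d\Delta(y).$$

### 3.3 Theoretical analysis

For $\theta\ge0$, define

$$J(\theta)=\sup\int\sqrt{\Big(1-\frac{\theta c(x)}z\Big)_+\dot x\,\dot z}\;dt.$$

The supremum is over absolutely continuous paths $(x(t),z(t))$ in $[0,1]\times(0,1]$ with both coordinates nonincreasing. Note that $J(0)=1$.

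**Theorem 3.4.** For every metric with displacement cost $c$,

$$\mathcal R(n,k,B/k)=\big(\Phi(B)+o(1)\big)\frac nk,\qquad \Phi(B)=\inf_{\theta\ge0}\big\{\theta B+J(\theta)^2\big\}.$$

Thus $\Phi(B)$ is the best guaranteed rank relative to random search. The next theorem says exactly when it is below 1.

**Theorem 3.5.** Let $H=\int_0^1c(x)\,dx/x$. Then $\Phi(B)<1$ for $B<H$, and $\Phi(B)=1$ for $B\ge H$.

We call $H$ the *horizon constant*. A deficit $\varepsilon$ is informative up to the budget $H/\varepsilon$. Both theorems are proved in Appendix C.

## 4 Optimal selection and the worst ranker

Let $\overline\Phi(B)$ and $\underline\Phi(B)$ be the upper and lower limits of $(k/n)\mathcal R(n,k,B/k)$.

### 4.1 Sampling from the list

Our rule draws $k$ independent points $U$ from a density on $(0,1]$ and trains the positions $\lceil nU\rceil$. The density should make every depth either expensive for the ranker or likely to be inspected.

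**Lemma 4.1.** Let $\theta\ge0$. Suppose that $\lambda,V\ge0$ satisfy

$$z-\theta c(x)\le\lambda(x)V(z)\qquad\text{for all }x,z\in(0,1],\tag{3}$$

and that both integrals below are finite. Then

$$\overline\Phi(B)\le\theta B+\int_0^1\lambda(x)\,dx\int_0^1\frac{V(z)}z\,dz.$$

Densities proportional to $\lambda+\eta$ approach this bound as $\eta\downarrow0$.

### 4.2 Hiding the best architectures

The worst ranker spreads the best architectures thinly through the list in reverse order, and sorts everything else correctly. An architecture of rank $tn/k$ lies near position $nx(t)$.

**Lemma 4.2.** Let $0<T\le\infty$ and $\mu>0$. Let $z(t)\in(0,1]$ be continuous for finite $t\in[0,T]$, and set

$$x(t)=\frac1\mu\int_t^T\!\!\int_s^Tz(u)\,du\,ds.$$

If $x(0)\le1$ and $\int_0^Tc(x(t))\,dt\le B$, then

$$\underline\Phi(B)\ge\int_0^Tz(1-\ln z)\,dt-\mu.$$

At the horizon, the construction places each excellent architecture $j$ near position $ne^{-jk/n}$.

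## 5 Evaluation of the three metrics

This section evaluates the formulas above and reports no experiments.

### 5.1 Kendall's tau

Let $G_0(s)=e^{-s^2/2}$ and $G_{j+1}(s)=\int_s^\infty G_j(u)\,du$.

**Theorem 5.1.** For KdT, $\Phi(B)=\sqrt{\pi B/8}$ when $B\le\pi/2$, and $\Phi(B)=1$ when $B\ge4$. In between, the graph of $\Phi$ is traced by

$$B=\frac{4G_3(G_1-G_3)}{G_2^2},\qquad\Phi=\frac{G_1(G_1-G_3)}{G_0G_2},$$

with all functions evaluated at a parameter $a\in[0,\infty)$.

In the first range, the optimal density is supported on the first fraction $w=\sqrt{2B/\pi}$ of the list. At depth $wG_2(s)$ it is proportional to $s$. The window reaches the end of the list at $B=\pi/2$, and the density flattens to uniform as $B\to4$.

### 5.2 NDCG against Kendall's tau

**Theorem 5.2.** If $g$ is convex, then $\Phi_{\rm NDCG}(B)\le\Phi_{\rm KdT}(B)$ for every $B$. If $g$ is concave, the reverse inequality holds. In particular, the two curves coincide when $g$ is affine.

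Integrating by parts in Theorem 3.5 gives

$$H_{\rm NDCG}=\frac{\frac12\int_0^1\ln^2y\;d\Delta(y)}{\int_0^1y\ln(1/y)\,d\Delta(y)}.$$

AceNAS clips the bottom 20% of accuracies and rescales the rest to $[0,20]$. For evenly spread accuracies, this gives $g(y)=2^{20(1-y/0.8)_+}-1$. Then $d\Delta$ is proportional to an exponential law of rate $b=25\ln2$, with a tail of mass $2^{-20}$ removed. Ignoring that tail and writing $\gamma$ for Euler's constant,

$$H_{\rm NDCG}\approx\frac{b\,[(\ln b+\gamma)^2+\pi^2/6]}{2(\ln b+\gamma-1)}\approx48.$$

| Metric | Horizon constant $H$ |
|---|---|
| Spearman's rho | 3 |
| KdT | 4 |
| NDCG, affine gain profile | 4 |
| NDCG, AceNAS gains on evenly spread accuracies | about 48 |

This gives a worst-case justification for the preference of Zhang et al., and attributes it to convex gains. The comparison is made at equal deficits, which a given ranker need not attain. The constants are asymptotic, so their use at small budgets is an extrapolation.

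### 5.3 Iterative sampling

An *adaptive comparison rule* chooses each position after seeing the relative order of the architectures already trained.

**Theorem 5.3.** Every adaptive comparison rule has worst-case expected rank at least $(\Phi_*(B)-o(1))\,n/k$, where

$$\Phi_*(B)=\sup_{0<w\le1}w\left(1-\exp\Big(-B\Big/\!\int_0^wc\Big)\right)\ \ge\ \frac{1-1/e}{2}\,\Phi(B).$$

For KdT, $\Phi_*(B)\ge0.71\,\Phi(B)$ when $B\le\pi/2$, and $\Phi_*(B)\ge1-e^{-B/2}$ for every $B$.

Such adaptivity therefore gains at most a constant factor. We do not determine its exact value.

## 6 Conclusion

We have determined what NDCG, KdT and Spearman's rho guarantee for an optimally chosen batch of architectures. The guarantee depends on the metric only through its displacement cost, and it expires at a sharp budget. Convex gains let NDCG outlast KdT, while affine gains make the two metrics equivalent. The exact value for adaptive search remains open.

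## A Definitions of notations

| Symbol | Meaning |
|---|---|
| $\sigma(i)$, $p_j$ | True rank at position $i$; position of true rank $j$ |
| $R$ | Best true rank among the trained architectures |
| $D$, $B/k$ | Deficit; its promised upper bound |
| $c$, $H$ | Displacement cost; horizon constant |
| $\Phi(B)$ | Limiting minimax rank, in units of $n/k$ |

## B Proofs of the lemmas

### B.1 Proof of Lemma 3.3

**KdT.** If $\sigma$ has $I$ inversions, then $nD=4I/(n-1)$. The number of worse architectures listed before $j$ lies between $p_j-j$ and $p_j$. Summing over $j\le m$ gives (1), since $m^2/n=o(m)$. If the remaining architectures are sorted, there are no other inversions, which gives (2).

**Spearman's rho.** Here $nD=6\sum_j(p_j-j)^2/(n^2-1)$. For $j\le m$ we have $(p_j-j)^2=p_j^2+O(mn)$. The other terms are nonnegative. If the remaining architectures are sorted, each of those terms is at most $m^2$. Both bounds follow.

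**NDCG.** The base of the logarithm cancels. Put $e_i=1/\ln(i+1)-1/\ln(i+2)$. Then $e_i\le1/(i\ln^2(i+1))$ and $e_i\sim1/(i\ln^2i)$.

Suppose that $|f_n(y)|\le C'y^\beta$, and that $f_n$ converges to a continuous $f$ uniformly on each interval $[\delta,1]$. Then, uniformly in $x\in[0,1]$,

$$\ln^2n\sum_{i<xn}e_if_n(i/n)\to\int_0^x\frac{f(y)}y\,dy.\tag{4}$$

Indeed, the terms with $i\le\sqrt n$ contribute $O(n^{-\beta/2}\ln^2n)$. Those with $\sqrt n<i\le\delta n$ contribute $O(\delta^\beta)$. The remaining terms are asymptotic to a Riemann sum.

By Abel summation, the DCG loss relative to the perfect list is

$$L(\sigma)=\sum_{i<n}e_iS_i,\qquad S_i=\sum_{j\le i}\big[\Delta(\sigma(j)/n)-\Delta(j/n)\big]\ge0.$$

For a uniform list, $\mathbb ES_i=nf(i/n)+O(1)$, where $f(y)=y\int_0^1\Delta-\int_0^y\Delta$. Moreover,

$$\int_0^1\frac{f(y)}y\,dy=\int_0^1\Delta(y)(1+\ln y)\,dy=Z.$$

So (4) gives $\mathbb EL\sim Zn/\ln^2n$, and hence $nD(\sigma)=(1+o(1))L(\sigma)\ln^2n/Z$.

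Let $N_i=\#\{j\le m:p_j>i\}$. For any function $h$,

$$\sum_ie_iN_ih(i/n)=\sum_{j\le m}\sum_{i<p_j}e_ih(i/n).\tag{5}$$

Pair the ranks at most $i$ that are missing from the first $i$ positions with the ranks above $i$ that are present there. This shows that

$$S_i\ge N_i\big(\Delta(i/n)-\Delta(m/n)\big)_+.$$

Now (4) and (5) give (1).

Suppose next that the remaining architectures are sorted. For $i\ge m$, exactly $N_i$ ranks above $i$ occur in the first $i$ positions, and they are at most $i+m$. Hence $S_i\le N_if_n(i/n)$, where

$$f_n(y)=\Delta(\min\{1,y+m/n\})\,\mathbf 1_{y\ge m/n}\le C(2y)^\beta.$$

For $i<m$, all ranks in the first $i$ positions are at most $2m$. Therefore

$$S_i\le iC(2m/n)^\beta\le2Cm(i/n)^\beta.$$

Applying (4) to $y^\beta\mathbf 1_{y<m/n}$ shows that the terms with $i<m$ contribute $o(m)$ to $nD$. Applying (4) and (5) to the other terms gives (2). ∎

### B.2 Proof of Lemma 4.1

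Adding a small constant to $\lambda$ preserves (3) and changes the bound arbitrarily little. After rescaling $\lambda$ and $V$ inversely, we may therefore assume that $\int\lambda=1$ and $\lambda\ge\eta>0$. Replace $V(z)$ by $\sup_x(z-\theta c(x))_+/\lambda(x)$. This function is no larger and is nondecreasing.

Let $q_i$ be the integral of $\lambda$ over $((i-1)/n,i/n]$. Averaging (3) over this interval gives

$$z\le\theta c(i/n)+nq_iV(z).$$

Draw $k$ independent positions with probabilities $q_i$. For every list,

$$\Pr(R>j)\le z_j:=\exp\Big(-k\sum_{l\le j}q_{p_l}\Big).$$

Since $kq_{p_j}=\ln(z_{j-1}/z_j)$ and $V$ is nondecreasing,

$$\frac knz_j\le\frac{\theta k}nc(p_j/n)+\int_{z_j}^{z_{j-1}}\frac{V(z)}z\,dz.$$

Fix $T>0$. Sum this inequality over $j\le m=\lceil Tn/k\rceil$, and apply (1) with $D\le B/k$. For $j>m$, use $z_j\le e^{-\eta jk/n}$. Since $\mathbb ER=1+\sum_{j\ge1}\Pr(R>j)$, we obtain, uniformly over admissible lists,

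$$\frac kn\,\mathbb ER\le\theta B+\int_0^1\frac{V(z)}z\,dz+\frac{e^{-\eta T}}\eta+o(1).$$

Let $T\to\infty$. ∎

### B.3 Proof of Lemma 4.2

Decreasing $T$ or increasing $\mu$ decreases $x$. By approximation, we may assume that $T<\infty$ and that both hypotheses are strict inequalities.

Fix a large integer $N$ and put $\delta=T/N$. For $1\le l\le N$, define

$$z_l=z(l\delta),\qquad V_l=\delta\sum_{h\ge l}z_h,\qquad w_l=\delta V_l/\mu,\qquad x_l=\sum_{h\ge l}w_h.$$

By convergence of Riemann sums, $x_1<1$ and $\delta\sum_lc(x_l)<B$ for large $N$.

Starting at the head of the list, lay out consecutive intervals of positions $P_N,P_{N-1},\dots,P_1$, with $|P_l|=\lfloor nw_l\rfloor$. Put $m_0=\lfloor\delta n/k\rfloor$. Block $l$ consists of the ranks $(l-1)m_0+1,\dots,lm_0$. Place it uniformly at random in $P_l$, independently for each $l$. Fill all other positions in the correct order. By (2), every resulting list satisfies $D\le B/k$ once $k$ and $n/k$ are large.

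Consider any fixed set of at most $k$ positions, of which $k_l$ lie in $P_l$. It misses block $l$ with probability at least

$$\Big(1-\frac{m_0}{|P_l|-k}\Big)^{k_l}=\exp\Big(-\frac{\delta k_l}{kw_l}+o(1)\Big),$$

uniformly over the set. Missing blocks $1,\dots,l$ implies $R>lm_0$. With $\Lambda_l=\sum_{h\le l}\delta k_h/(kw_h)$, it follows that

$$\frac kn\,\mathbb ER\ge\delta\sum_le^{-\Lambda_l}-o(1).$$

Convexity gives $e^{-\Lambda_l}\ge z_l(1-\ln z_l)-z_l\Lambda_l$. By the choice of $w_h$,

$$\delta\sum_lz_l\Lambda_l=\sum_h\frac{k_h}k\cdot\frac{\delta V_h}{w_h}\le\mu.$$

Thus $(k/n)\mathbb ER\ge\delta\sum_lz_l(1-\ln z_l)-\mu-o(1)$. Averaging extends this to every random set. For each selection rule, some list in the support is at least as bad as the average. Finally, let $N\to\infty$. ∎

## C Proofs of the theorems in Section 3

### C.1 Proof of Theorem 3.4

Let $\Phi$ denote the infimum in the statement. We compare $\Phi$, $\overline\Phi$ and $\underline\Phi$ with one finite optimization problem.

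Fix a large $N$, and set $\eta=N^{-1/2}$ and $c_j=c(j/N)$. For $\theta>0$ and $\lambda\in[\eta,\infty)^N$ with $\sum_j\lambda_j=N$, define

$$V(z)=\max_j\frac{(z-\theta c_j)_+}{\lambda_j},\qquad Q(\lambda,\theta)=\int_0^1\frac{V(z)}z\,dz.$$

Let $F_N$ be the minimum of $\theta B+Q$ over these $\lambda$ and over $\theta\ge\eta$. It is attained, by continuity and because $B>0$. Taking $\lambda_j=1$ shows that $\min_\lambda Q\le1$ and $F_N\le1+\eta B$.

**Step 1: upper bounds.** Take a minimizing pair. Define $\tilde\lambda=1/\eta$ on $(0,1/N]$, and $\tilde\lambda=\lambda_j$ on $(j/N,(j+1)/N]$ for $1\le j<N$. Put $\tilde V(z)=V(z)+\eta z$. These functions satisfy (3), and $\int\tilde\lambda\le1+\eta$.

For any pair satisfying (3), Cauchy–Schwarz along a monotone path gives

$$J(\theta)^2\le\int_0^1\tilde\lambda(x)\,dx\int_0^1\frac{\tilde V(z)}z\,dz.$$

Together with Lemma 4.1, this yields

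$$\max\{\overline\Phi,\Phi\}\le(1+\eta)(F_N+\eta).\tag{6}$$

**Step 2: a path from an optimal density.** Fix $\theta\ge\eta$ with $\theta c_1<1$, and let $\lambda$ minimize $Q(\cdot,\theta)$. The lines $(z-\theta c_j)/\lambda_j$ have distinct zeros. Hence, for $z>\theta c_1$, the maximizing index $j(z)$ is unique outside a finite set.

This index is nondecreasing in $z$. Indeed, when one line overtakes another at a positive height, it has the larger slope and therefore the larger zero.

Starting from $z(0)=1$, solve $\dot z=-\lambda_{j(z)}z$ until $z$ reaches $\theta c_1$, at a finite time $T$. Write $j_t=j(z(t))$ and $V_t=V(z(t))$. Then $\dot V_t=-z(t)$ and $V_T=0$, so

$$V_t=\int_t^Tz(s)\,ds.$$

Let $A_j=\int_{\{t:j_t=j\}}V_t\,dt$. The integrand defining $Q$ vanishes near $z=0$ and is locally Lipschitz in the parameters. We may therefore differentiate under the integral. Using $|dz|/z=\lambda_{j_t}dt$, we get

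$$Q=\sum_j\lambda_jA_j,\qquad\frac{\partial Q}{\partial\lambda_j}=-A_j,\qquad\frac{\partial Q}{\partial\theta}=-\int_0^Tc_{j_t}\,dt.\tag{7}$$

Put $\mu=N\max_jA_j$. Moving mass between two coordinates cannot decrease $Q$, so $A_j=\mu/N$ whenever $\lambda_j>\eta$. These coordinates carry total mass at least $N(1-\eta)$. Thus

$$(1-\eta)\mu\le Q\le1.\tag{8}$$

Define $x(t)=\mu^{-1}\int_t^TV_s\,ds$. Since $j_t$ is nonincreasing,

$$x(t)\le\frac1\mu\sum_{j\le j_t}A_j\le\frac{j_t}N,\qquad\text{so}\qquad c(x(t))\le c_{j_t}.\tag{9}$$

Along this path, $1-\theta c(x)/z\ge\lambda_{j_t}V_t/z$ and $\dot x\dot z=\lambda_{j_t}V_tz/\mu$. Hence $J(\theta)\ge Q/\sqrt\mu$, and (8) gives $J(\theta)^2\ge(1-\eta)Q$.

Every fixed $\theta>0$ meets the conditions of this step for large $N$. Therefore $\limsup F_N\le\theta B+J(\theta)^2$. The same holds at $\theta=0$, because $F_N\le1+\eta B$. With (6), this proves that $F_N\to\Phi$ and $\overline\Phi\le\Phi$.

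**Step 3: the lower bound.** Now take $(\lambda,\theta)$ attaining $F_N$. Since $\theta\le(1+\eta B)/B$ and $c_1\to0$, Step 2 applies for large $N$. Optimality in $\theta$ and (7) give

$$\int_0^Tc_{j_t}\,dt\le B,$$

with equality unless $\theta=\eta$. By (9), Lemma 4.2 applies to $z$ and $\mu$.

Integrating the identity $z=\theta c_{j_t}+\lambda_{j_t}V_t$ gives $\int_0^Tz\,dt\ge F_N-\eta B$. Also $-\ln z(t)=\int_0^t\lambda_{j_s}ds$, so Fubini's theorem gives

$$\int_0^T-z\ln z\,dt=\int_0^T\lambda_{j_s}V_s\,ds=Q.$$

Using (8), we conclude that

$$\underline\Phi\ge F_N-\eta B+Q-\mu\ge F_N-\eta B-\frac\eta{1-\eta}.$$

Letting $N\to\infty$ gives $\underline\Phi\ge\Phi$. ∎

### C.2 Proof of Theorem 3.5

Suppose that $B\ge H$. Apply Lemma 4.2 with $T=\infty$, $z(t)=e^{-t}$ and $\mu=1$. Then $x(t)=e^{-t}$, and $\int_0^\infty c(x(t))\,dt=H$. Hence

$$\Phi(B)\ge\int_0^\infty(1+t)e^{-t}dt-1=1.$$

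Random search gives the reverse inequality.

Suppose that $B<H$. By monotone convergence, we can choose $\delta>0$ such that $\tilde c=(c-c(\delta))_+$ satisfies $\tilde H:=\int_0^1\tilde c(x)\,dx/x>B$. Define the bounded functions

$$u(x)=\int_x^1\frac{d\tilde c(y)}y,\qquad v(z)=-u(z)-\frac{\tilde c(z)}z.$$

For either order of $x$ and $z$, we have $u(x)-u(z)\ge(\tilde c(z)-\tilde c(x))/z$. Thus $u(x)+v(z)\ge-c(x)/z$.

Since $e^y\ge1+y$, the functions $\lambda(x)=e^{\theta u(x)}$ and $V(z)=ze^{\theta v(z)}$ satisfy (3). Lemma 4.1 gives

$$\Phi(B)\le\theta B+\int_0^1e^{\theta u}\int_0^1e^{\theta v}=1+\theta(B-\tilde H)+O(\theta^2).$$

This is below 1 for small $\theta>0$. ∎

## D Proofs of the theorems in Section 5

### D.1 Proof of Theorem 5.1

Here $c(x)=4x$, so Theorem 3.5 covers $B\ge4$. Differentiation verifies the identities $G_2=G_0-sG_1$ and $2G_3=G_1-sG_2$. For $s,s'\ge0$, we also have

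$$G_2(s')=\int_0^\infty(y-s')_+G_0(y)\,dy\ge\int_s^\infty(y-s')G_0(y)\,dy=G_0(s)-s'G_1(s).\tag{10}$$

Take either $a=0$ and $0<w\le1$, or $a\ge0$ and $w=1$. Write $\bar G_j=G_j(a)$, and put

$$K=\int_a^\infty sG_1(s)\,ds=\bar G_1-\bar G_3,\qquad\ell=\frac{wK}{\bar G_2},\qquad B=\frac{4w\ell\bar G_3}{\bar G_2}.$$

For $s\ge a$, let $x_s=wG_2(s)/\bar G_2$ and $z_s=G_0(s)/\bar G_0$.

**Upper bound.** Set

$$\theta=\frac{\bar G_2}{4w\bar G_0},\qquad\lambda(x_s)=\frac s\ell,\qquad V(z_s)=\frac{\ell G_1(s)}{\bar G_0},$$

and let $\lambda=0$ on $(w,1]$. For $x\le w$, condition (3) is exactly (10). The case $x>w$ occurs only when $a=0$, and then $\theta c(x)>1$.

Changing variables gives $\int\lambda=1$ and $\int V(z)\,dz/z=\ell K/\bar G_0$. Since $\theta B=\ell\bar G_3/\bar G_0$, Lemma 4.1 yields $\Phi(B)\le\ell\bar G_1/\bar G_0$.

**Lower bound.** In Lemma 4.2, take $z(t)=z_s$ with $t=\ell(s-a)$, and $\mu=\ell K/\bar G_0$. Then $x(t)=x_s$ and $\int_0^\infty4x\,dt=B$. Furthermore,

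$$\int_0^\infty z\,dt=\frac{\ell\bar G_1}{\bar G_0},\qquad\int_0^\infty-z\ln z\,dt=\frac\ell{\bar G_0}\int_a^\infty sG_1(s)\,ds=\mu.$$

The two bounds therefore agree.

For $a=0$ they give $B=\pi w^2/2$ and $\Phi=\pi w/4$, which is the first formula. For $w=1$ they give the parametric formula. As $a\to\infty$, we have $G_j(a)\sim G_0(a)/a^j$, so $B\to4$. By continuity, the parameter covers all of $[\pi/2,4)$. ∎

### D.2 Proof of Theorem 5.2

If $g$ is convex, then $\Delta$ is concave. Hence $\Delta(y)/y$ is nonincreasing and $c$ is concave.

Let $Y$ have density $\ln(1/y)$ on $(0,1)$, so that $\mathbb EY=1/4$. Integration by parts gives

$$c(1)=\frac{\mathbb E\,\Delta'(Y)}{\mathbb E[Y\Delta'(Y)]}.$$

Since $\Delta'$ is nonincreasing, Chebyshev's covariance inequality gives $c(1)\ge4$. Concavity then gives $c(x)\ge4x$ for all $x$. Increasing $c$ can only decrease $J$, so Theorem 3.4 proves the claim. For concave $g$, each inequality reverses. ∎

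### D.3 Proof of Theorem 5.3

Fix $w\in(0,1]$ and $0<T<wB/\int_0^wc$. Place the best $m=\lfloor Tn/k\rfloor$ architectures by a uniform random injection into the first $\lfloor wn\rfloor$ positions, and sort the rest. By (2) and the law of large numbers for sampling without replacement, $D\le B/k$ with probability $1-o(1)$.

After each training, tell the rule whether the architecture is among these $m$, and reveal its rank if it is. This information determines all comparisons.

Fix $j\le m$. Given any history in which no rank at most $j$ has been found, those $j$ ranks are uniformly placed among the unqueried positions of the window. Hence

$$\Pr(R>j)\ge\Big(1-\frac j{\lfloor wn\rfloor-k}\Big)^k.$$

Summing over $j$ gives

$$\frac kn\,\mathbb E\min\{R,m\}\ge w(1-e^{-T/w})-o(1).$$

The variable $(k/n)\min\{R,m\}$ is at most $T$. Conditioning on $D\le B/k$ therefore changes its expectation by $o(1)$. Taking suprema over $T$ and $w$ proves the first claim.

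If $B>c(1)$, the choice $w=1$ gives $\Phi_*\ge1-1/e\ge(1-1/e)\Phi$. Otherwise choose $w$ with $wc(w)=B$, so that $\Phi_*\ge(1-1/e)w$. Lemma 4.1, with $\lambda=\mathbf 1_{(0,w]}$, $V(z)=z$ and $\theta=1/c(w)$, gives $\Phi\le2w$. This proves the comparison with $\Phi$.

For KdT, $\int_0^wc=2w^2$, and $w=1$ gives $\Phi_*\ge1-e^{-B/2}$. When $B\le\pi/2$, the choice $w=\sqrt{B/2}$ gives $\Phi_*/\Phi\ge2(1-1/e)/\sqrt\pi>0.71$. ∎
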